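# On Periodic Flows in Interleaved Regulators with Nonideal Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An interleaved regulator, as in IEEE TSN Asynchronous Traffic Shaping, reshapes several flows in one FIFO queue. Thomas and Le Boudec showed that an adversary who controls the clocks and the traffic of three sources can make its delay unbounded, however small the time-error bound $\Delta$ is. We ask what remains of this instability when each source simply sends one packet per period and the regulator enforces exactly this contract.

The answer is arithmetic. Let $n\ge2$ sources feed the regulator through a FIFO element, and let $G$ be the greatest common divisor of their periods. If $n\Delta<G$, the regulator adds at most $(n+3)\Delta$ to the delay bound, for all phases and clocks. If $n\Delta>G$, the delay grows linearly for some phases and clocks.

No adversary is needed. For stationary mixing clock errors we give a criterion for almost-sure linear growth, which is exact if emissions are never simultaneous. It is met, for all phases, by two flows with incommensurate periods and a non-constant relative clock error. Under further conditions on the periods, phases and clocks, we obtain the growth rate for two flows in the worst case, and asymptotically for slowly wandering clocks.

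Last, we bound the delays in networks of such regulators. The condition $n\Delta<G$ at each regulator suffices in feed-forward networks, and a hop-weighted version suffices in any topology.

## I. Introduction

Control loops, sensors and audio streams produce periodic traffic, and time-sensitive networks must carry it with a guaranteed latency. The interleaved regulator (IR) [1], [2] restores the contract of each flow at each hop without per-flow queues. If clocks are ideal, an IR placed after a FIFO element leaves the worst-case delay unchanged [2].

Thomas and Le Boudec [3] studied regulators that are *non-adapted*, i.e., configured with the source contracts and no margin, when clocks agree only within $\Delta$. A per-flow regulator then adds at most $4\Delta$ to the delay bound. An IR with three or more flows can be unstable for every $\Delta>0$. Their remedy is to inflate rates and bursts from hop to hop.

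In their counterexample, each source sends two packets and then pauses, and its clock accelerates precisely between the two packets. This does not tell us whether an ordinary network is at risk. **Is a non-adapted IR stable when the sources are plainly periodic and the clock errors are mere noise?**

Consider two audio streams that send a packet every 64 samples, one at 44.1 kHz and one at 48 kHz, with $\Delta=1\,\mu$s. We show that the IR adds at most $5\,\mu$s to their delay bound, whatever the clocks do. Now round both periods to the nearest nanosecond, in the sources and in the IR alike. The delay then diverges with probability one under any stationary mixing clock errors whose difference ranges over more than 58 ns. What has changed is the greatest common divisor of the periods, from $9.07\,\mu$s to 29 ns.

Our contributions, all for flows with one fixed-size packet per period, are as follows. The first three concern one IR, fed by the sources through a FIFO element.

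- For stationary mixing clock errors, we show that the delay grows linearly almost surely if an explicit graph on the flows has a cycle of positive weight. Otherwise it is bounded, provided that emissions are never simultaneous. Two flows suffice for instability.

- When phases and clocks are arbitrary, we locate the stability threshold at $n\Delta=G$. Below it, the worst-case delay penalty lies between $(n-2)\Delta$ and $(n+3)\Delta$.

- For two flows with generic phases and periods above $2\Delta$, we bound the growth rate by a formula from Euclid's algorithm. The bound is attained if the clock model allows fast enough variations. For pairwise incommensurate periods and slowly wandering clocks, the rate is asymptotically the mean frequency error of whichever clock is currently fastest.

- We give delay bounds for networks of non-adapted IRs. They hold in feed-forward networks if $n\Delta<G$ at each IR. They hold in all topologies if $n$ is replaced by the sum of the hop indices of the flows.

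Section II reviews earlier work, and Sections III and IV give the background and the model. Section V contains our tools. Sections VI and VII treat one regulator, and Section VIII treats networks. The propositions are proved in the Appendix.

## II. Related Work

The IR is due to Specht and Samii [1]. Le Boudec [2] gave its input-output equation and the general shaping-for-free theorem.

The closest result to ours is [3, Prop. 10], described above. This instability was later reproduced in simulation [4]. We use the clock model of [3]. We also borrow from its proof the idea of bounding release times from below by alternating spacing constraints and head-of-line constraints.

An IR can also be unstable with ideal clocks, when it follows packet elimination [5] or a non-FIFO system [6]. Both proofs construct adversarial trajectories. Lübeck et al. [7] observed diverging delays after packet elimination in a simulated vehicle network whose traffic was not designed for this purpose. They did not derive a condition for this to happen.

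Positive results outside the shaping-for-free setting need large margins. Jiang [8] bounds the delay when the ratios of input rate to shaping rate sum to at most 1, whereas here they sum to $n$. The strict service curve of [6] has a rate no larger than that of a single flow. We know of no earlier delay bound for a non-adapted IR whose flows have distinct nonideal clocks, and of no earlier proof of instability under random clocks.

Several of our ingredients are classical. The gcd of two periods decides whether two periodic tasks can avoid overlapping [9]. Cycle weights govern the growth of max-plus recursions [10]. The return times of a rotation are described by the three-gap theorem [11]. Cyclic dependencies are handled by the time-stopping method [12].

## III. Interleaved Regulators in Synchronized Networks

Following [3], the clock of device $i$ is a continuous, strictly increasing function $h_i$ of the true time. Its error is $e_i(t)=h_i(t)-t$. Fix $\rho>1$, $\eta\ge0$ and $\Delta>0$. Clocks are *admissible* if any two of them, true time included, satisfy

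$$\frac{t-s-\eta}{\rho}\le \psi(t)-\psi(s)\le\rho(t-s)+\eta\quad\text{for } s\le t,\ \psi=h_i\circ h_j^{-1},\tag{1}$$

$$|h_i(t)-h_j(t)|\le\Delta\quad\text{for all }t.\tag{2}$$

For numerical applications we take the TSN values of [3], $\rho=1+2\cdot10^{-4}$ and $\Delta=1\,\mu$s.

A *hop* consists of a network element $S$ followed by an IR. The element is lossless and FIFO for the flows of the IR, and it delays them by at most $D$ in true time. It is otherwise arbitrary. The IR releases its head packet as soon as the contract of that packet's flow permits, according to the clock of the IR.

## IV. System Model

### A. Periodic Flows

Flow $f$ has a period $I_f$, a phase $\phi_f$ and its own source clock $h_f$. It emits one packet of size $\ell_f$ whenever $h_f$ reads $\phi_f+kI_f$, for $k=0,1,\dots$. Every regulator on its path is configured with rate $\ell_f/I_f$ and burst $\ell_f$.

For an IR with flows $1,\dots,n$, let $G$ be the largest real number of which all the periods are integer multiples. If two periods are incommensurate, i.e., have an irrational ratio, we set $G=0$.

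### B. Hop Model

Number the packets in the order in which they enter $S$, with ties broken arbitrarily. For packet $p$, let

- $t_p$ be the true time at which it enters $S$;
- $s_p$, its *stamp*, be the reading at time $t_p$ of the clock of the device that it leaves (its source or its previous regulator);
- $a_p$ and $d_p$ be its arrival and release times at the IR, read on the clock of the IR;
- $W_p$ be its true delay through the hop.

If $p$ belongs to flow $f$ and $p^-$ is the previous packet of $f$, the equation of the IR [2, Sec. V] reduces to

$$d_p=\max\left(a_p,\ d_{p-1},\ d_{p^-}+I_f\right),\tag{3}$$

where undefined terms are omitted. We always have $s_p-s_{p^-}\ge I_f$.

We call the hop a *first hop* if all its flows come directly from their sources. In that case $s_p-s_{p^-}=I_f$. We measure instability by the growth rates

$$\underline v=\liminf_{p\to\infty}W_p/t_p,\qquad \overline v=\limsup_{p\to\infty}W_p/t_p .$$

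## V. Toolbox for Periodic Flows

### A. Results on Lags

The *lag* of packet $p$ is $y_p=d_p-s_p$. By (2),

$$|W_p-y_p|\le2\Delta,\qquad y_p\ge-\Delta,\qquad a_p-s_p\le D+2\Delta.\tag{4}$$

If $p\le q$, then $t_p\le t_q$ and $d_p\le d_q$. Hence

$$s_p-s_q\le\Delta\quad\text{and}\quad y_q\ge y_p+(s_p-s_q).\tag{5}$$

We call $s_p-s_q$ the *offset* of the pair $(p,q)$. With ideal clocks it is never positive. A clock error can put a packet ahead of one with a smaller stamp, and the latter then inherits a larger lag.

Start from any packet $q$ and repeatedly follow a term that attains the maximum in (3), until this term is an arrival time. We obtain a *chain* $p_0<\dots<p_m=q$ with $y_{p_0}\le D+2\Delta$. Its steps are of two kinds.

- A *flow step* goes to the next packet of the same flow $f$. It increases $d$ by exactly $I_f$ and does not increase the lag.
- A *switch* goes to the next packet in the queue, which belongs to another flow. It leaves $d$ unchanged and adds the offset, at most $\Delta$, to the lag.

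At a first hop, (3) shows that the lag is nondecreasing along each flow. Let $Y_f(t)$ be the lag of the last packet of $f$ with stamp at most $t$. By (5), the last packet of $f$ with stamp at most $s_q-2\Delta$ precedes $q$, so $y_q\ge Y_f(s_q-2\Delta)-2\Delta-I_f$. Therefore

$$\underline v\ \ge\ \liminf_{t\to\infty}\ \max_f Y_f(t)/t.\tag{6}$$

Also, for packets $p$ of $f$ and $q$ of $g$ at a first hop, $t_p<t_q$ means $h_g(t_p)<s_q$. Thus

$$t_p<t_q\iff s_p-s_q<e_f(t_p)-e_g(t_p),\tag{7}$$

and the same holds with weak inequalities.

### B. Results on Delays

After one hop a flow need no longer be periodic. We define its *slack* up to packet $q$ as the sum of $s_p-s_{p^-}-I_f$ over its packets $p\le q$ other than the first.

**Proposition 1 (Delay bound in terms of slack).** *Consider any hop with admissible clocks and $n\Delta<G$. Let $B_f$ be the slack of flow $f$ up to packet $q$. Then*

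$$W_q\le y_q+2\Delta\le D+(n+3)\Delta+\frac{\Delta}{G-n\Delta}\sum_f B_f .$$

See Appendix A for the proof. The idea is that release times along a chain differ by multiples of $G$. Without slack, a chain that returns to a flow with a larger lag must therefore have gained at least $G$. A tour of $n$ flows gains at most $n\Delta$.

**Remark:** The bound $D+(n+3)\Delta$ also holds for sources that skip packets or pause, provided that their stamps stay in $\phi_f+G\mathbb Z$ and at least $I_f$ apart (Appendix A).

## VI. Stability of One Regulator

In this section and the next we consider a first hop with $n\ge2$ flows.

### A. Instability under Random Clocks

We say that the source clocks are *random* if they are almost surely admissible and $e=(e_1,\dots,e_n)$ is a stationary mixing process. Mixing means that $P(e\in A,\ e(t+\cdot)\in B)\to P(e\in A)P(e\in B)$ as $t\to\infty$, for all measurable sets of paths $A$ and $B$. The errors of different sources may be dependent. The clock of the IR is any admissible one.

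For $f\ne g$, define

$$\Delta_{fg}=\operatorname{ess\,sup}\big(e_f(0)-e_g(0)\big),\qquad \Lambda_{fg}=\phi_f-\phi_g+I_f\mathbb Z+I_g\mathbb Z,$$

$$w_{fg}=\sup\{\delta\in\Lambda_{fg}:\ \delta<\Delta_{fg}\}.$$

We use $w_{fg}$ as the weight of the arc $f\to g$ in the complete directed graph on the flows.

**Proposition 2 (Dichotomy for random clocks).** *Assume that the source clocks are random.*

1. *If some cycle has positive weight, there is a constant $c>0$ such that $\underline v\ge c$ almost surely.*
2. *If no cycle has positive weight, and almost surely no two packets are emitted at the same true time, then almost surely $W_p\le D+(n+3)\Delta$ for all $p$.*
3. *If $I_f/I_g$ is irrational and $e_f(0)-e_g(0)$ is not almost surely constant, for some $f$ and $g$, then case 1 holds for all phases.*

Appendix B gives the proof.

To see the mechanism, let flow 1 have stamps $0.5,\,2.5,\,4.5,\dots$ and let flow 2 have stamps $0,\,3,\,6,\dots$. Suppose that clock errors put packet 0.5 ahead of packet 0, and later put packet 3 ahead of packet 2.5. If packet 0.5 is released at time $x$, then packet 0 leaves no earlier than $x$. Packets 3 and 2.5 then leave no earlier than $x+3$, and packet 6.5 no earlier than $x+7$.

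Six units of traffic have taken seven units to leave. The IR has no spare rate, so the lost unit is never recovered. The two inversions may be far apart in time, which is why chance is enough to produce them.

**Numerical Application to TSN:** For two flows, a positive cycle exists exactly when the interval $(-\Delta_{21},\Delta_{12})$ contains two points of $\Lambda_{12}$. This holds for all phases if its length exceeds $2G$. The rounded audio periods of Section I are 1 451 247 ns and 1 333 333 ns, so $G=29$ ns.

### B. The Stability Threshold

**Proposition 3 (Threshold at $n\Delta=G$).**

1. *If $n\Delta<G$, then $W_p\le D+(n+3)\Delta$ for all packets, all phases and all admissible clocks.*
2. *There are independent random source clocks, whose law depends only on $\rho$ and $\Delta$, with the following property. Whenever $n\Delta>G$, there is a nonempty open set of phases for which $\underline v>0$ almost surely.*
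3. *For all periods and all $\varepsilon>0$, some phases, admissible clocks and element $S$ give a delay of at least $D+(n-2)\Delta-\varepsilon$.*

This is proved in Appendix C. Item 1 is also valid for $n=1$, where it gives the penalty $4\Delta$ of [3, Prop. 9]. We leave aside the boundary case $n\Delta=G$.

**Numerical Application to TSN:** If the periods have $G=125\,\mu$s, a non-adapted IR is stable with up to 124 flows. With 126 flows it is unstable for some phases and clocks.

## VII. Speed of the Divergence

### A. Worst Case for Two Flows

Let $n=2$. Assume that $2\Delta<\min(I_1,I_2)$ and that $\pm\Delta\notin\Lambda_{12}$, which excludes only countably many values of $\phi_1-\phi_2$.

If $G=0$, set $\omega=2\Delta$. If $G>0$, set $\omega=NG$, where $N$ is the number of points of $\Lambda_{12}$ in $[-\Delta,\Delta]$. We assume $N\ge2$, since the delay is bounded otherwise (Appendix D).

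**Proposition 4 (Worst-case growth rate).** *Under these assumptions, start from $(I_1,I_2)$ and repeatedly subtract the smaller number from the larger, until both are less than $\omega$. Let $\mu$ be the smaller of the two final numbers. Then, for all admissible clocks,*

$$\overline v\le\frac{\mu(\omega-\mu)}{I_1I_2}.$$

*Let $\tau$ be the smallest positive multiple of $I_1$ that is within $2\Delta$ of a multiple of $I_2$. If $2\Delta\le(1-1/\rho)\tau$, then some admissible clocks make both $\underline v$ and $\overline v$ equal to this bound.*

See Appendix D for the proof. For incommensurate periods the rate is at most $\Delta^2/(I_1I_2)$. Better synchronization therefore slows the divergence, but by Proposition 2 it does not remove it. In contrast, the rate $\sqrt\rho-1$ that the adversary of [3] achieves does not depend on $\Delta$.

**Numerical Application to TSN:** For the rounded audio periods, $\mu=29$ ns, $\omega$ is 1972 or 2001 ns, and $\tau\approx213$ ms. The bound is attained and amounts to about 2.5 ms per day. This is $0.3\,\mu$s over ten seconds, which a short simulation would easily miss.

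### B. Slowly Wandering Clocks

**Proposition 5 (Growth rate under slow wander).** *Assume that the source clocks are random and that their errors are $K$-Lipschitz for a constant $K$. Let $v^*=E[\max_f\dot e_f(0)]$.*

1. *For all periods and phases, $\overline v\le v^*$ almost surely.*
2. *Suppose that the periods are pairwise incommensurate, and replace $e(t)$ by $e(t/\lambda)$. For every $\varepsilon>0$ and all large enough $\lambda$, almost surely*
$$v^*-\varepsilon\le\lambda\underline v\le\lambda\overline v\le v^*.$$

Appendix E gives the proof. For two flows, $v^*=\frac12E|\dot e_1(0)-\dot e_2(0)|$. In this regime the IR accumulates half the total variation of the relative clock error, whereas the penalty of a per-flow regulator is controlled by the amplitude of the errors.

## VIII. Networks of Non-Adapted Regulators

Now let each flow follow a finite sequence of distinct hops, as in [3]. For a regulator $R$, write $n_R$, $G_R$ and $D_R$ for the parameters of its hop. Every flow enters the hop directly from a source or a regulator, so $D_R$ can be computed locally with the arrival curves of [3].

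Let $c_R=D_R+(n_R+3)\Delta$, and define the matrix

$$M_{RR'}=\frac{\Delta}{G_R-n_R\Delta}\times\#\{\text{flows that cross }R'\text{ and later cross }R\}.$$

Let $k_{f,R}\ge1$ be the position of $R$ among the regulators on the path of $f$.

**Proposition 6 (Delay bounds without margins).** *Assume that $n_R\Delta<G_R$ for every $R$ and that $M$ has spectral radius less than 1. Then, for all phases and admissible clocks, the true delay through the hop of $R$ is at most $\big((\mathrm{Id}-M)^{-1}c\big)_R$. The assumptions hold in each of the following cases:*

1. *the network is feed-forward and $n_R\Delta<G_R$ for every $R$;*
2. *the topology is arbitrary and $\Delta\sum_{f\text{ crossing }R}k_{f,R}<G_R$ for every $R$.*

This is proved in Appendix F. By Proposition 3, the threshold in case 1 cannot be raised.

**Numerical Application to TSN:** Suppose that all periods are multiples of 1 ms, with at most 20 flows per IR, at most 5 IRs per path, and $D_R\le500\,\mu$s. The row sums of $M$ are at most $80/980$. Every hop delay is then below $570\,\mu$s, even with cyclic dependencies, and no rate or burst has to be inflated.

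## IX. Conclusion

For flows with one packet per period, the stability of a non-adapted IR depends on the gcd of the periods. When the gcd is large compared with the time-error bound, the number of flows and the path lengths, the source contracts can be used unchanged throughout the network. When it is small, ordinary clock noise makes the delay diverge, and a margin such as the cascade of [3] is needed.

We have not treated bursts of several packets or variable packet sizes. Two further questions remain open: the worst-case rate for three or more flows, and whether cyclic networks really need more than $n_R\Delta<G_R$.

## Appendix

### A. Proof of Proposition 1

Take a chain that ends at $q$. Call a packet of the chain a *record* if its lag is strictly larger than all earlier lags in the chain. Let the records be $\pi_0=p_0,\pi_1,\dots,\pi_r$. No step adds more than $\Delta$ to the lag, so

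$$0<y_{\pi_{i+1}}-y_{\pi_i}\le\Delta,\qquad y_q\le y_{\pi_r}\le D+2\Delta+r\Delta.\tag{8}$$

Suppose that $\pi_i$ and $\pi_j$, with $i<j$, belong to the same flow $f$. Write $s_{\pi_j}-s_{\pi_i}=kI_f+b$, where $k$ is the difference of their numbers within the flow and $b\ge0$ is the slack accumulated between them. Then

$$y_{\pi_j}-y_{\pi_i}+b=d_{\pi_j}-d_{\pi_i}-kI_f.$$

The left side is positive. The right side is in $G\mathbb Z$, because $d_{\pi_j}-d_{\pi_i}$ is a sum of periods. Both sides are therefore at least $G$, and (8) gives

$$G\le(j-i)\Delta+b.\tag{9}$$

Let $n'\le n$ be the number of flows that own a record. There are $m=r+1-n'$ pairs of successive records of a same flow. We sum (9) over these pairs.

The terms $b$ add up to at most $\sum_fB_f$. For each flow, the terms $j-i$ add up to the index of its last record minus the index of its first. The $n'$ last indices are distinct, and so are the $n'$ first indices. The total of the terms $j-i$ is thus at most

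$$\sum_{i=0}^{n'-1}\big((r-i)-i\big)=n'm .$$

Hence $m(G-n\Delta)\le\sum_fB_f$. Inserting $r\le n-1+m$ in (8) and using (4) proves the proposition.

For the Remark, suppose that the stamps of each flow $f$ lie in $\phi_f+G\mathbb Z$. The lags of two records of one flow then differ by a positive multiple of $G$. If $r\ge n$, two of $\pi_0,\dots,\pi_n$ would belong to one flow, with lags differing by at most $n\Delta<G$. So $r\le n-1$. ∎

### B. Proof of Proposition 2

The following lemma produces one switch with high probability, uniformly in the starting time.

**Lemma 1.** *Let $f\neq g$, let $\delta\in\Lambda_{fg}$ with $\delta<\Delta_{fg}$, and let $\varepsilon,\zeta>0$. There are $L>0$ and a set of paths $F$ with $P(e\in F)\ge1-\zeta$ such that, for every $t\ge\max_i\phi_i$,*

$$e(t+\cdot)\in F\ \Longrightarrow\ Y_g(t+L)\ge Y_f(t)+\delta-4\varepsilon .$$

*Proof.* Choose $(x,x')$ in the support of $(e_f(0),e_g(0))$ with $x-x'>\delta$. Decreasing $\varepsilon$ strengthens the claim, so we may assume $x-x'>\delta+6\varepsilon$. The set of paths

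$$E=\{e_f(0)>x-\varepsilon,\ e_g(0)<x'+\varepsilon\}$$

has positive probability. On the torus $(\mathbb R/I_f\mathbb Z)\times(\mathbb R/I_g\mathbb Z)$, with the maximum distance, define

$$\Theta(t)=(\phi_f-t,\ \phi_g-t),\qquad \Theta^*=(x-3\varepsilon,\ x-3\varepsilon-\delta).$$

Since $\delta\in\Lambda_{fg}$, we have $\Theta^*=\Theta(t^*)$ for some real $t^*$. Let $C=\Delta+|\delta|+5\varepsilon$.

*A sufficient condition for a switch.* Suppose that $t'\ge C+\max_i\phi_i$, that $e(t'+\cdot)\in E$, and that $\Theta(t')$ is within $2\varepsilon$ of $\Theta^*$. Then there are packets $p$ of $f$ and $q$ of $g$ with

$$|s_p-t'-(x-3\varepsilon)|\le2\varepsilon,\qquad|s_q-t'-(x-3\varepsilon-\delta)|\le2\varepsilon .$$

These inequalities give $s_p\le t'+x-\varepsilon<h_f(t')$ and $s_q>t'+x'+\varepsilon>h_g(t')$. Hence $t_p<t'<t_q$. The offset $s_p-s_q$ is at least $\delta-4\varepsilon$, and both stamps are within $C$ of $t'$. By (5),

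$$Y_g(t'+C)\ge Y_f(t'-C)+\delta-4\varepsilon.\tag{10}$$

*Uniformity in $t$.* By compactness, choose $z_1,\dots,z_J$ such that every $\Theta(t)$ is within $\varepsilon$ of some $\Theta(z_j)$. By Dirichlet's theorem, there are arbitrarily large numbers within $\varepsilon$ of both $I_f\mathbb Z$ and $I_g\mathbb Z$. Adding $t^*-z_j$ to them gives times $u_{j,i}\ge C$, tending to infinity with $i$, such that $\Theta(z_j+u_{j,i})$ is within $\varepsilon$ of $\Theta^*$.

Let $A_j$ be the event that $e(u_{j,i}+\cdot)\notin E$ for all $i$. By mixing,

$$0=P\big(A_j,\ e(u_{j,i}+\cdot)\in E\big)\longrightarrow P(A_j)\,P(e\in E),$$

so $P(A_j)=0$. Let $F$ be the set of paths such that, for every $j$, some $u_{j,i}\le L-C$ satisfies $e(u_{j,i}+\cdot)\in E$. For large $L$ it has probability at least $1-\zeta$.

Suppose that $e(t+\cdot)\in F$. Choose $j$ with $\Theta(z_j)$ within $\varepsilon$ of $\Theta(t)$, and take the corresponding $u_{j,i}$. Translations of the torus preserve distances, so $\Theta(t+u_{j,i})$ is within $2\varepsilon$ of $\Theta^*$. Thus (10) holds at $t'=t+u_{j,i}$, and the monotonicity of $Y_f$ and $Y_g$ gives the claim. ∎

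*Item 1.* Let $f_1,\dots,f_m,f_{m+1}=f_1$ be a positive cycle. Choose $\delta_j\in\Lambda_{f_jf_{j+1}}$ with $\delta_j<\Delta_{f_jf_{j+1}}$, and $\varepsilon>0$, such that

$$\gamma=\sum_{j=1}^m(\delta_j-4\varepsilon)>0 .$$

Apply Lemma 1 to each arc with $\zeta=1/(2m)$, obtaining $L_j$ and $F_j$. Let $T=\sum_jL_j$. Call an integer $k$ *good* if

$$e(kT+L_1+\dots+L_{j-1}+\cdot)\in F_j\quad\text{for all } j.$$

This event has probability at least $1/2$. The shift by $T$ is mixing, hence ergodic. By Birkhoff's theorem, the good integers almost surely have density at least $1/2$.

Every large good $k$ satisfies $Y_{f_1}((k+1)T)\ge Y_{f_1}(kT)+\gamma$, and $Y_{f_1}$ never decreases. By (6), $\underline v\ge\gamma/(2T)$.

*Item 2.* By stationarity and continuity, almost surely $e_f(t)-e_g(t)\le\Delta_{fg}$ for all $t$, $f$ and $g$. There are no ties, so by (7) a switch from $f$ to $g$ has offset less than $\Delta_{fg}$. This offset lies in $\Lambda_{fg}$, so it is at most $w_{fg}$.

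The switches of a chain form a walk in the graph. Deleting its cycles does not decrease its weight. What remains has at most $n-1$ arcs, each of weight at most $\Delta$. Thus $y_q\le D+(n+1)\Delta$, and (4) gives the bound.

*Item 3.* The sets $\Lambda_{fg}$ and $\Lambda_{gf}$ are dense, so $w_{fg}+w_{gf}=\Delta_{fg}+\Delta_{gf}$. This is the essential supremum of $e_f(0)-e_g(0)$ minus its essential infimum, which is positive. ∎

### C. Proof of Proposition 3

*Item 1* is Proposition 1 with $B_f=0$.

*Item 2.* Let $\xi_1,\dots,\xi_n$ be independent stationary Markov processes that jump between $-\Delta/2$ and $\Delta/2$ at rate 1. Set

$$e_f(t)=\frac1{T_0}\int_{t-T_0}^t\xi_f(u)\,du .$$

Then $|e_f|\le\Delta/2$ and $|\dot e_f|\le\Delta/T_0$. For large $T_0$, all slopes of $h_f$ lie in $[\rho^{-1/2},\rho^{1/2}]$, so the clocks are admissible. The process $e$ is a factor of an irreducible finite Markov process, hence stationary and mixing. Each $e_f(0)$ takes both values $\pm\Delta/2$ with positive probability, so $\Delta_{fg}=\Delta$.

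If $G=0$, apply Proposition 2(3). If $0<G<n\Delta$, choose integers $b_f$ with $\sum_fb_fI_f=G$. With indices modulo $n$, put

$$\delta_f=\phi_f-\phi_{f+1}+b_fI_f\in\Lambda_{f,f+1}.$$

These numbers sum to $G$ for all phases. The set of phases for which every $\delta_f<\Delta$ is open. It is nonempty, because we can choose $\phi_2,\dots,\phi_n$ in turn so that $\delta_1=\dots=\delta_{n-1}=G/n$, which forces $\delta_n=G/n$. On this set the cycle $1\to\dots\to n\to1$ has weight at least $G$, and Proposition 2(1) applies.

*Item 3.* Use the same source clocks. Let the IR run on true time, and let $S$ have constant delay $D$. Then every packet has $y_p\ge D-\Delta/2$ and $W_p\ge y_p-\Delta/2$.

Take $\phi_f-\phi_{f+1}=\delta<\Delta$ for $f<n$. Apply Lemma 1, with parameters $\varepsilon'$ and $\zeta=1/(2n)$, to the arcs of the path $1\to\dots\to n$ in consecutive time intervals. With positive probability all these switches occur, and some packet then has

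$$W_p\ge D-\Delta+(n-1)(\delta-4\varepsilon').$$

Choose $\delta$ close to $\Delta$ and $\varepsilon'$ small. ∎

### D. Proof of Proposition 4

Call $(k,m)\in\mathbb N^2$ an *encounter* if $\phi_1+kI_1-\phi_2-mI_2\in[-\Delta,\Delta]$. Since $2\Delta<\min(I_1,I_2)$, the encounters can be listed so that both $k$ and $m$ increase strictly. Let $\delta_i$ be the offset of the $i$th encounter and $\sigma_i$ the stamp of its flow-1 packet. Define

$$V(t)=\sum_{i:\ \sigma_{i+1}\le t}\max(\delta_i-\delta_{i+1},0).$$

*Step 1: upper bound by $V$.* The switches of a chain alternate in direction. Set aside the first if it goes from flow 2 to flow 1, and the last if it goes from flow 1 to flow 2. Together they add at most $2\Delta$.

Pair each remaining switch from 1 to 2 with the following switch back. Let $\delta$ and $\delta'$ be the flow-1 stamp minus the flow-2 stamp at these two switches. The pair adds $\delta-\delta'$ to the lag, and (5) gives $\delta\le\Delta$ and $\delta'\ge-\Delta$.

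If $\delta>\delta'$, both switches are therefore encounters, with indices $i<i'$. The intervals $[i,i']$ of different pairs have disjoint interiors. All stamps in a chain ending at $q$ are at most $s_q+\Delta$. Hence

$$y_q\le D+4\Delta+V(s_q+\Delta).\tag{11}$$

If $G>0$ and $N\le1$, then $V=0$ and the delay is bounded. We exclude this case from now on.

*Step 2: the sequence of encounters.* This is the three-gap theorem [11], which we derive in the form that we need. Put $x_i=\delta_i-\inf(\Lambda_{12}\cap[-\Delta,\Delta])$. A pair $(k,m)$ is an encounter exactly when its offset, translated in this way, lies in $[0,\omega)$. Note that $G<\omega\le\min(I_1,I_2)$.

Let $\chi(k,m)=kI_1-mI_2$. Along with the current pair $(\alpha,\beta)$ of the algorithm, maintain vectors $z_+,z_-\in\mathbb N^2$ with $\chi(z_+)=\alpha$ and $\chi(z_-)=-\beta$. Initially $z_+=(1,0)$ and $z_-=(0,1)$. When $\alpha$ becomes $\alpha-\beta$, replace $z_+$ by $z_++z_-$, and proceed symmetrically for $\beta$. The two numbers can only be equal if both are $G<\omega$, so the algorithm is well defined until it stops.

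We claim that every $z\in\mathbb N^2$ with $|\chi(z)|<\omega$ remains of the form $iz_++jz_-$ with $i,j\in\mathbb N$. This is clear initially. If $\alpha>\beta$ and $\alpha\ge\omega$, then $i>j$ would give $\chi(z)\ge\alpha\ge\omega$. So $i\le j$, and $z=i(z_++z_-)+(j-i)z_-$. The other case is symmetric.

The algorithm makes at least one step, so at the end $\alpha,\beta<\omega\le\alpha+\beta$. From an encounter at $x$, the next one is reached by the least nonzero $z\in\mathbb N^2$ with $x+\chi(z)\in[0,\omega)$. There are three cases.

- If $x<\omega-\alpha$, then $z_+$ qualifies and no multiple of $z_-$ does. The next point is $x+\alpha$.
- If $x\ge\beta$, then $z_-$ qualifies and no multiple of $z_+$ does. The next point is $x-\beta$.
- Otherwise no multiple of either vector qualifies, but $z_++z_-$ does. The next point is $x+\alpha-\beta$.

*Step 3: the rate of $V$.* For $[a,b)\subset[0,\omega)$, the number of encounters with $\sigma_i\le t$ and $x_i\in[a,b)$ is $t(b-a)/(I_1I_2)+o(t)$. For $G=0$, this is the equidistribution of $kI_1$ modulo $I_2$. For $G>0$ and $a,b\in G\mathbb Z$, it follows from periodicity.

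If $\beta\le\alpha$, the decreasing steps are exactly those from $[\beta,\omega)$, and each has size $\beta$. If $\alpha<\beta$, the increasing steps are exactly those from $[0,\omega-\alpha)$, and each has size $\alpha$. Total increase and total decrease differ by at most $\omega$. In both cases,

$$V(t)/t\longrightarrow\mu(\omega-\mu)/(I_1I_2).$$

With (11) and (4), this proves the upper bound.

*Step 4: clocks that attain the bound.* Consider the maximal strictly decreasing runs $\delta_i>\dots>\delta_{i'}$ with $i<i'$. They are disjoint, and by Step 2 they are finite.

Let all clocks show true time except $h_2$. Set $e_2(\sigma_i)=-\Delta$ at the start of each run and $e_2(\sigma_{i'})=\Delta$ at its end. Interpolate linearly, and keep $e_2$ constant before the first run. The times $\sigma_i$ are at least $\tau$ apart, so $|\dot e_2|\le2\Delta/\tau\le1-1/\rho$. The slopes of $h_2$ thus lie in $[1/\rho,\rho]$, and the clocks are admissible.

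All encounters have offsets strictly between $-\Delta$ and $\Delta$. By (7), the flow-1 packet comes first at the start of a run, and the flow-2 packet comes first at its end. By (5), each run raises $Y_1$ by at least $\delta_i-\delta_{i'}$. Hence $Y_1(t)\ge V(t)-3\Delta$, and (6) completes the proof. ∎

### E. Proof of Proposition 5

Lipschitz paths are differentiable almost everywhere. By stationarity and Fubini's theorem, $\dot e(0)$ exists almost surely.

*Item 1.* Let $Q(t)=\int_0^t\max_f\dot e_f(u)\,du$. Consider a chain ending at $q$. Let its $j$th switch go from flow $f_{j-1}$ to flow $f_j$, leaving a packet emitted at true time $u_j$, for $j=1,\dots,m$. If $m=0$, then $y_q\le D+2\Delta$. Otherwise, by (7), the offsets sum to at most

$$\sum_{j=1}^m\big(e_{f_{j-1}}(u_j)-e_{f_j}(u_j)\big)\le2\Delta+\sum_{j=1}^{m-1}\big(e_{f_j}(u_{j+1})-e_{f_j}(u_j)\big)\le2\Delta+Q(u_m)-Q(u_1).$$

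For $u\le u'$ we have $Q(u')-Q(u)\ge e_1(u')-e_1(u)\ge-2\Delta$. In both cases, therefore,

$$y_q\le D+8\Delta+Q(t_q)-Q(t_1).$$

By Birkhoff's theorem, $Q(t)/t\to v^*$ almost surely.

*Item 2.* The slowed clocks are admissible for large $\lambda$, and item 1 gives $\lambda\overline v\le v^*$.

For the lower bound, fix $b>0$ and $\varepsilon'>0$. Let $f_k$ be a flow that maximizes $e_f((k+1)b)-e_f(kb)$, and put $\delta_k=e_{f_{k-1}}(kb)-e_{f_k}(kb)$.

An irrational rotation visits every arc of a given length within a bounded number of steps. So there is $L$ with the following property. For all $f\ne g$, all $|\delta|\le\Delta$ and all large $t$, some packets $p$ of $f$ and $q$ of $g$ have stamps in $[t,t+L]$ and satisfy

$$\delta-2\varepsilon'<s_p-s_q<\delta-\varepsilon'.$$

Take $\lambda$ with $\lambda b\ge L$ and $2K(L+\Delta)/\lambda<\varepsilon'$. If $f_{k-1}\ne f_k$, apply the property to $f=f_{k-1}$ and $g=f_k$, with $t=k\lambda b$ and $\delta=\delta_k$. Since $|t_p-t|\le L+\Delta$, the difference of the two slowed errors at time $t_p$ exceeds $\delta_k-\varepsilon'$. By (7), $p$ precedes $q$, and (5) gives

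$$Y_{f_k}((k+1)\lambda b)\ge Y_{f_{k-1}}(k\lambda b)+\delta_k-2\varepsilon'.$$

This inequality is trivial if $f_{k-1}=f_k$. Up to bounded end terms, the sum of the $\delta_k$ equals the sum of the maximal increments $e_{f_k}((k+1)b)-e_{f_k}(kb)$. By Birkhoff's theorem and (6), almost surely

$$\lambda\underline v\ge E\Big[\max_f\frac{e_f(b)-e_f(0)}b\Big]-\frac{2\varepsilon'}b .$$

The expectation tends to $v^*$ as $b\to0$, by dominated convergence. Choose $b$ small, and then $\varepsilon'$ small. ∎

### F. Proof of Proposition 6

Fix a true time $T$. Let $Z_R$ be the maximum of $y_p+2\Delta$ over the packets released by $R$ up to time $T$, or 0 if there are none. It is finite because only finitely many packets have been emitted, and it is nonnegative by (4).

Let $q$ be such a packet and $f$ a flow of $R$. We claim that the slack of $f$ up to $q$ satisfies

$$B_f\le\sum_{R'\text{ before }R\text{ on the path of }f}Z_{R'}.\tag{12}$$

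If $R$ is the first regulator of $f$, or if $f$ has no packet $p\le q$, then $B_f=0$. Otherwise let $p'$ be the first packet of $f$. Let $p$ be its last packet with $p\le q$, and let $k$ be the number of $p$ within the flow. Then $B_f=s_p-s_{p'}-kI_f$.

The stamp of a packet at one hop is its release time at the previous hop. Hence $s_p$ equals $\phi_f+kI_f$ plus the lags of this packet at the earlier regulators. Each of them released it before time $T$, so

$$s_p\le\phi_f+kI_f+\sum_{R'}(Z_{R'}-2\Delta).$$

Packet $p'$ reaches the hop no earlier than it leaves its source, so (2) gives $s_{p'}\ge\phi_f-\Delta$. The sum has at least one term, and (12) follows.

Proposition 1 and (12) give $Z\le c+MZ$ componentwise. The matrix $M$ is nonnegative with spectral radius less than 1, so iterating gives

$$Z\le\sum_{j\ge0}M^jc=(\mathrm{Id}-M)^{-1}c .$$

This bound does not depend on $T$. By (3), every packet that enters a hop is released in finite time, so (4) gives the delay bound.

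In case 1, $M$ is nilpotent. In case 2, we have $n_R\Delta<G_R$ because $k_{f,R}\ge1$, and row $R$ of $M$ sums to

$$\frac{\Delta\sum_f(k_{f,R}-1)}{G_R-n_R\Delta}<1 .$$

In both cases the spectral radius is less than 1. ∎
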